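# Identifying Joint Confounding among Arbitrarily Many Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

When a hidden variable changes between contexts, the observed mechanisms of its children change together. Existing criteria use this to decide whether a set of variables has a common confounder, but they restrict how confounders overlap and give no finite-sample guarantee. We ask how many contexts are needed when the number, overlap and individual shift rates of the confounders are unknown and unrestricted. If each of $s$ variables shifts with probability at most $q\le0.95$, we show that $\tilde O(s\,\varepsilon^{-2\max\{1,\,q/(1-q)\}})$ contexts suffice to estimate the strength of their joint confounding to within $\varepsilon$, although the model has $2^s-1$ parameters. The exponent of $\varepsilon$ is optimal, so one half, the customary cutoff for sparse shifts, is a real threshold. The proof rests on a structural result: arbitrarily overlapping confounders mask a suitable statistic exactly as independent noise would. Our guarantees are statistical, and the estimator is not computationally efficient.

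## 1 INTRODUCTION

Knowing that variables are confounded is often only a first step. If twenty proteins respond together across experiments, we want to know whether to look for one unmeasured regulator of all twenty, or for many regulators of a few proteins each.

Mameche, Vreeken and Kaltenpoth (2024) approach this through mechanism shifts. For each observed variable they partition the contexts by its conditional distribution, and read confounding from the dependence between partitions. To separate joint from pairwise confounding they compare three partitions at a time. This requires a *confounder minimality* assumption that limits the overlap of confounders.

Table 1 shows why triples need such an assumption. In both systems, every listed mechanism shifts independently with the same probability. Any one, two or three variables are reached by equally many mechanisms in both, so every triple has the same law of shifts. Only the first system has a confounder common to all four variables.

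| Shifting mechanisms | Number reaching a given set of 1, 2, 3, 4 variables |
|---|---|
| One confounder per pair, and one of all four variables | 4, 6, 7, 7 |
| One confounder per triple, and each variable's own mechanism | 4, 6, 7, 8 |

*Table 1: Triples do not reveal joint confounding.*

Without minimality, we therefore have to consider all $s$ variables at once, and each of their exponentially many subsets may have its own confounder. Whenever all variables shift, several smaller confounders could be responsible. **How many contexts does it take to tell one common confounder from such coincidences?**

We show that a number nearly linear in $s$ is enough, however many confounders there are. Our main observation is that the variables a confounder misses can be assigned a random *effective size*. The shifts of all other mechanisms reduce this size by independent coin flips, whatever their overlap.

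**Contributions** We construct the effective size (Theorem 3.1). We deduce that joint confounding depends stably on the law of the observed shifts, with constants independent of the numbers of variables and confounders (Theorem 3.2). We then give an estimator (Theorem 4.1) and a lower bound (Theorem 3.3) with the same exponent. Proofs are in Appendix A.

## 2 PROBLEM AND ASSUMPTIONS

We first describe the data and then define the quantity to be estimated.

### 2.1 Problem Setting

There are observed variables $X_1,\dots,X_m$ and a finite but arbitrary number of independent, exogenous latent variables. One causal DAG holds in all contexts. We observe a reference context, in which every mechanism has its default form, and $n$ further contexts. As in Mameche et al. (2024), the partition $\Pi_i$ groups contexts by the conditional distribution of $X_i$ given its observed parents.

**Problem Statement.** Given the partitions and a set $A$ of $s\ge2$ observed variables, decide whether some shifting latent variable is a parent of all of $A$, and estimate how often such a variable shifts.

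We relabel so that $A=\{1,\dots,s\}$.

### 2.2 Shift Patterns

The *shift pattern* $Y\subseteq A$ of a context is the set of those $i$ for which $\Pi_i$ separates it from the reference context.

**Assumption 1 (Independent Shifts)** *In each context, mechanism $v$ departs from its default with probability $p_v\in[0,1)$, independently across mechanisms and contexts.*

The $p_v$ are unknown, may differ, and may be arbitrarily small.

**Assumption 2 (Two-Sided Shift Faithfulness)** *We have $i\in Y$ if and only if the mechanism of $X_i$, or of one of its latent parents, departs from its default.*

The "if" part corresponds to the shift faithfulness of Mameche et al. The "only if" part is automatic when no latent parent of $X_i$ is an ancestor of an observed parent of $X_i$, because the two groups of parents are then independent.

Each mechanism $v$ thus has a *footprint* $S_v\subseteq A$. It consists of the variable itself if $v$ is observed, and of its children if $v$ is latent, in both cases intersected with $A$. The pattern $Y$ is the union of the footprints of the mechanisms that shift. Our proofs use only this union structure. If conditioning opens further paths, they still apply, with $S_v$ read as the set of conditionals that respond to $v$.

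**Assumption 3 (Bounded Shift Frequency)** *For a known $q\in(0,1)$, we have $q_i:=\Pr(i\in Y)\le q$ for all $i\in A$. In addition, $q_1\le0.95$.*

The second condition is vacuous for $q\le0.95$. If $k$ mechanisms with a common shift probability $p$ reach a variable, then $q_i\le1/2$ reads $k\le\log(0.5)/\log(1-p)$. This is the expression in Theorem 3.2 of Mameche et al. We write

$$\rho=\frac q{1-q},\qquad \alpha=\min\{1,1/\rho\},\qquad a=-\log(1-q).$$

### 2.3 Strength of Joint Confounding

For nonempty $S\subseteq A$, define the rate $\lambda(S)=\sum_{v:S_v=S}-\log(1-p_v)$, and put $\lambda(\emptyset)=0$. The *strength of joint confounding* is

$$J=\lambda(A).$$

Thus $1-e^{-J}$ is the probability that a common latent parent of all of $A$ shifts in a context. In particular, $J>0$ exactly when a shifting common parent exists. We write $P_\lambda$ for the law of $Y$, and $\mathcal M(s,q)$ for the compact set of rate functions satisfying Assumption 3.

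For real functions on the subsets of $A$, let

$$(f*g)(T)=\sum_{S\cup S'=T}f(S)g(S').$$

This product is commutative and associative, and $\|f*g\|_1\le\|f\|_1\|g\|_1$. Its unit is the point mass $\delta_\emptyset$, which we write as $1$. Power series of such functions refer to this product. Since $\delta_S*\delta_S=\delta_S$, we have $\exp(t(\delta_S-1))=e^{-t}+(1-e^{-t})\delta_S$. Multiplying over mechanisms gives

$$P_\lambda=\exp(\lambda-\|\lambda\|_1),\qquad q_i=1-\exp\Big(-\sum_{S\ni i}\lambda(S)\Big).\tag{1}$$

## 3 IDENTIFYING JOINT CONFOUNDING FROM SHIFT PATTERNS

It is known that $P_\lambda$ determines $\lambda$ (Nguyen and Zheng, 2011). Indeed, inclusion–exclusion gives

$$J=\sum_{B\subseteq A}(-1)^{|B|}\log\Pr(Y\cap B=\emptyset).$$

The plug-in version is undefined until we see a context in which no variable shifts, which can take about $(1-q)^{-s}$ contexts. We now show that this exponential cost is avoidable.

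### 3.1 Overlapping Confounders Mask Like Independent Noise

Suppose a confounder shifts all of $A$ except a nonempty set $W$. It looks like a common confounder whenever the other mechanisms happen to cover $W$. If variables shifted independently with probability $q$, the number left uncovered would be $\mathrm{Bin}(|W|,1-q)$. Overlapping confounders destroy this law. We restore it by replacing $|W|$ with the output of Algorithm 1.

A *table* $\Theta$ assigns to each $j\in A$ a set $\Theta(j)\subseteq A$ containing $j$.

> **Algorithm 1: Count($W$)**
>
> **input:** $W\subseteq A$, distinct positive scores $E_1,E_2,\dots$, tables $\Theta_1,\Theta_2,\dots$
>
> 1. Set $k=0$.
> 2. If $W=\emptyset$, **return** $k$. Otherwise start a round with pivot $j=\min W$ and $x_j=0$.
> 3. Increase $k$ by one. If $E_k<x_j$, repeat this step.
> 4. Set $x_j=E_k$ and $S=\Theta_k(j)$.
> 5. If $S$ contains an earlier pivot $j'$ with $x_{j'}>x_j$, go to step 3.
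> 6. Replace $W$ by $W\setminus S$ and go to step 2.

**Theorem 3.1 (Effective Size)** Let $\bar\lambda$ be any rate function with $q_i=q$ for all $i$. Take i.i.d. $\mathrm{Exp}(1)$ scores and, independently, i.i.d. tables with $\Pr(\Theta_k(j)=S)=\bar\lambda(S)/a$ for $S\ni j$. Then $K(W)=\mathrm{Count}(W)$ is almost surely finite, and is zero exactly when $W=\emptyset$. For $Y\sim P_{\bar\lambda}$, the generating functions $g_W(z)=\mathbb E\,z^{K(W)}$ satisfy

$$\mathbb E\,g_{W\setminus Y}(z)=g_W\big(q+(1-q)z\big),\qquad|z|\le1.\tag{2}$$

In other words, $K(W\setminus Y)$ has the law of $\mathrm{Bin}(K(W),1-q)$. The entries within one table may be dependent, which we exploit in Section 4.

### 3.2 Comparing Two Explanations

The rates enter (1) nonlinearly, and two explanations of the same data may disagree about all of them. The next lemma makes the comparison linear.

Call a class $\mathcal T$ of functions $\phi:2^A\to[-1,1]$ *closed* if $\phi(\,\cdot\cup S)\in\mathcal T$ for all $\phi\in\mathcal T$ and $S\subseteq A$. Put $\|f\|_{\mathcal T}=\sup_{\phi\in\mathcal T}|\sum_S\phi(S)f(S)|$. Writing $g$ as a combination of point masses shows that, for closed $\mathcal T$,

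$$\|f*g\|_{\mathcal T}\le\|f\|_{\mathcal T}\|g\|_1.\tag{3}$$

Let $P_1$ and $P_0$ be the unnormalized restrictions of a law $P$ to patterns that do and do not contain variable 1. Define

$$D_{\mathcal T}(P,P')=\|P_0-P_0'\|_{\mathcal T}+\|P_1-P_1'\|_{\mathcal T}.$$

This is at most $\|P-P'\|_1$, with equality when $\mathcal T$ contains all functions into $[-1,1]$.

**Lemma 3.1 (Linearization)** Let $\lambda,\lambda'\in\mathcal M(s,q)$, and let $f$ be the restriction of $\lambda'-\lambda$ to sets containing 1. Then $\|f\|_1\le6$, and for every closed $\mathcal T$,

$$\|f*P_\lambda\|_{\mathcal T}\le c_0\,D_{\mathcal T}(P_\lambda,P_{\lambda'}),$$

where $c_0=2$ if $q\le1/2$ and $c_0=874$ otherwise.

### 3.3 Joint Confounding Is Stable

Combining the two results gives a bound in which neither $s$ nor the number of confounders appears.

**Theorem 3.2 (Stability)** For all $\lambda,\lambda'\in\mathcal M(s,q)$,

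$$|\lambda(A)-\lambda'(A)|\le c_0\,\|P_\lambda-P_{\lambda'}\|_1^{\alpha}.$$

For $q\le1/2$, no arrangement of smaller confounders can therefore imitate a common confounder of strength $\varepsilon$ to better than $\varepsilon/4$ in total variation.

### 3.4 Beyond One Half

Above one half the exponent in Theorem 3.2 deteriorates, and this cannot be avoided.

**Theorem 3.3 (Lower Bound)** For every $q\in(0,1)$ there are $c_q,C_q>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose a test on $n$ patterns distinguishes $J=0$ from $J=\varepsilon$ throughout $\mathcal M(s,q)$, with both error probabilities at most $1/4$.

1. If $q\le1/2$, then $n\ge c_q\,\varepsilon^{-2}$.
2. If $q>1/2$ and $s\ge C_q\log^2(1/\varepsilon)$, then $n\ge c_q\,\varepsilon^{-2\rho}/\log^{4\rho+3}(1/\varepsilon)$.

The bound also holds for tests that use the full partitions. Any $\lambda$ is realized by letting each $X_i$ be the sum of its Gaussian latent parents and its own Gaussian noise, where each shift draws a fresh mean from a continuous law. Every context with $i\in Y$ is then almost surely a singleton in $\Pi_i$, so the patterns determine the partitions.

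## 4 DISCOVERING JOINT CONFOUNDERS FROM FEW CONTEXTS

Theorem 3.2 does not yet give a useful estimator, as it asks us to learn a law on $2^s$ patterns in total variation. However, its proof only examines that law through runs of Count, and these have short descriptions.

**A Small Class of Tests** Let $n\ge3$, $R=\lceil\log^2n\rceil$ and $\ell=\lceil12\log n\rceil$. Consider a list of at most $s$ sets that cover $A$, with each variable in at most $\ell$ of them. The table that maps $j$ to the first listed set containing $j$ is called *light*.

The class $\mathcal T_n$ consists of all functions

$$\phi(Y)=\sigma\big(\mathrm{Count}(U\setminus Y)\big).$$

Here $U\subseteq A$, the scores are a permutation of $1,\dots,R$, the $R$ tables are light, and $\sigma:\{0,\dots,R\}\to\{-1,1\}$. We set $\phi(Y)=0$ if Count asks for more than $R$ scores. The class does not depend on $\lambda$. It is closed, since replacing $Y$ by $Y\cup S$ amounts to replacing $U$ by $U\setminus S$.

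**The Estimator** We fit the rates by minimum distance, in the manner of Yatracos (1985).

> **Algorithm 2: JointStrength($A$)**
>
> **input:** partitions $\Pi_i$ for $i\in A$, and the bound $q$
>
> 1. Form the empirical law $\hat P$ of the $n$ shift patterns.
> 2. Find $\hat\lambda\in\mathcal M(s,q)$ minimizing $D_{\mathcal T_n}(\hat P,P_{\hat\lambda})$.
> 3. **return** $\hat J=\hat\lambda(A)$.

In practice the partitions come from statistical tests, so we allow some patterns to be wrong.

**Theorem 4.1 (Estimation Error)** There is a universal constant $C$ such that the following holds under Assumptions 1–3. If at most $\eta n$ patterns are altered arbitrarily, then with probability at least $1-\delta$,

$$|\hat J-J|\le C\left(\sqrt{\frac{s\log^4n+\log(1/\delta)}{n}}+\eta\right)^{\alpha}.$$

For $\eta=0$ and fixed $q$, accuracy $\varepsilon$ thus takes $\tilde O(s\,\varepsilon^{-2\max\{1,\rho\}})$ contexts, where $\tilde O$ hides logarithmic factors. By Theorem 3.3, no bound polynomial in $s$ can have a smaller exponent of $1/\varepsilon$.

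**All Sets at Once** Apply Theorem 4.1 to every $A$ with $\delta=2^{-m}/10$, and report $A$ when $\hat J>\varepsilon/2$. A union bound gives the following.

**Corollary 4.1 (All Jointly Confounded Sets)** Suppose Assumptions 1 and 2 hold for all $m$ variables, and each shifts with probability at most $q\le0.95$. From $\tilde O(m\,\varepsilon^{-2\max\{1,\rho\}})$ contexts, with probability at least $0.9$, we report every set of strength at least $\varepsilon$ and no set without a common confounder.

## 5 RELATED WORK

Sparse mechanism shifts have been used to orient edges (Perry et al., 2022), and independent shifts to detect hidden confounding (Karlsson and Krijthe, 2023). The partitions and the question of joint confounding come from Mameche et al. (2024). Reddy and Balasubramanian (2024) propose measures of confounding, and their shift-based criteria for joint confounding retain minimality. Nanavati et al. (2026) use the sets of variables that shift together to separate confounding from selection.

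The law (1) is the common-shock model of Marshall and Olkin (1967) observed at a fixed time. It is also known as binary ICA with OR mixtures, for which Nguyen and Zheng (2011) prove identifiability. They also split the law according to one variable, as we do in Lemma 3.1. Guarantees for learning noisy-OR networks rely on restrictions such as bounded fan-in (Kearns and Mansour, 1998), singly coupled quartets (Jernite et al., 2013), or random-like weights (Arora et al., 2017). These works recover the network. We estimate a feature of it, at a cost independent of the number of hidden nodes.

Technically closest is lossy population recovery, where one estimates the probability of a string from samples with independently erased coordinates. Dvir et al. (2012) give a bounded unbiased estimator for erasure rates up to one half, and Moitra and Saks (2013) handle all rates. Polyanskiy et al. (2017) obtain the optimal exponent $2\max\{1,\rho\}$, with related independent results by De et al. (2017). The three-lines argument in Lemma A.1 and the type of extremal function in our lower bound are taken from Polyanskiy et al. In their setting the noise is independent across coordinates and its law is known. We show that the exponent survives when the noise comes from an unknown system of overlapping confounders.

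Count adapts the rejection scheme by which Dombry et al. (2016) simulate max-stable processes. We add the use of record values, which makes its running time a function of ranks and yields (2). To our knowledge this identity is new. Inverting compound Poisson laws by convolution series goes back at least to Buchmann and Grübel (2003).

## 6 WORKED EXAMPLES

We report no experiments, and instead give two calculations that can be checked by hand.

### 6.1 Effective Size of a Confounded Pair

Let $\bar\lambda(\{1,2\})=ca$ and $\bar\lambda(\{1\})=\bar\lambda(\{2\})=(1-c)a$. Running Count on $\{1,2\}$ gives $K=1,2,3$ with probabilities

$$c,\qquad\tfrac12(1-c)(2-c),\qquad\tfrac16\,c(1-c)(2-c).$$

These are the first coefficients of $g_{\{1,2\}}(z)=2z-1+(1-z)^{2-c}$, as Eq. (4) in the appendix predicts. An unconfounded pair has effective size two, and a pair that always shifts together has effective size one. In between, $K$ is unbounded, so it is not the size of any subset of $W$.

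### 6.2 The Cost of Dense Shifts

Up to logarithmic factors and the factor $s$, the worst-case number of contexts grows as follows.

| $q$ | $\le1/2$ | $3/5$ | $2/3$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|
| Contexts | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ | $\varepsilon^{-18}$ |

## 7 DISCUSSION & CONCLUSION

Joint confounding can be estimated from mechanism shifts with no limit on the number or overlap of confounders. What governs the difficulty is how often each *observed* conditional shifts. Up to one half, the error decays at the parametric rate up to logarithms. Beyond it, the exponent falls by exactly the factor $(1-q)/q$.

Three gaps remain. Algorithm 2 optimizes over exponentially many parameters, and we know no efficient version. We have not shown that the factor $s$ is necessary. Finally, the condition $q_1\le0.95$ comes from the radius of convergence of a series in Lemma 3.1, and we do not know whether it can be dropped.

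## A Proofs

### Theorem 3.1 (Effective Size)

*Proof.* Let $\mu=\bar\lambda/a$, so that $\sum_{S\ni j}\mu(S)=1$ for all $j$. Give each $S$ with $\mu(S)>0$ an independent exponential clock $\xi_S$ of rate $\mu(S)$. The union $Y_t$ of the sets with $\xi_S\le t$ has law $P_{t\mu}$. We first show that

$$\Pr(W\subseteq Y_t)=g_W(1-e^{-t}),\qquad t\ge0.\tag{4}$$

This is trivial for $W=\emptyset$, so let $W$ be nonempty.

*Exploring the clocks.* Proceed in rounds. Let the pivot $j$ be the smallest element of $W$ outside all sets selected so far. Select the set containing $j$ with the earliest clock, and call that time $x_j$. Stop when the selected sets cover $W$. Each pivot is first covered at time $x_j$, and all selected sets have arrived by time $\max_jx_j$. Hence $W\subseteq Y_t$ if and only if $\max_jx_j\le t$.

Condition on the rounds before pivot $j$. No set $S\ni j$ has been selected. The conditioning imposes on these sets exactly the constraints $\xi_S>y_S$, where $y_S$ is the largest $x_{j'}$ over earlier pivots $j'\in S$, or zero if there is none. By memorylessness, their clocks are conditionally independent with laws $y_S+\mathrm{Exp}(\mu(S))$.

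*Count simulates the exploration.* Each round of Count starts at a stopping time, so it uses fresh scores and tables. The successive values of $x_j$ in step 4 are the record values of an i.i.d. $\mathrm{Exp}(1)$ sequence. By memorylessness, they form a Poisson process of rate one.

Each record receives an independent mark $S\ni j$ with probability $\mu(S)$. The records with mark $S$ therefore form independent Poisson processes of rates $\mu(S)$. Step 5 discards exactly the records with mark $S$ before time $y_S$. The first undiscarded record with mark $S$ thus occurs at $y_S+\mathrm{Exp}(\mu(S))$, independently over $S$, and the round ends at the earliest of these.

By induction over rounds, the pivots, times and selected sets have the same law as in the exploration. There are at most $|W|$ rounds and each ends almost surely, so $1\le K(W)<\infty$.

*The count depends only on ranks.* The final value of $x_j$ is the largest score read in its round. Hence $\max_jx_j=\max(E_1,\dots,E_K)$. The event $\{K=r\}$ is determined by the tables and the relative order of $E_1,\dots,E_r$. These are independent of $\max(E_1,\dots,E_r)$, because the scores are i.i.d. and continuous. Therefore

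$$\Pr(W\subseteq Y_t)=\sum_r\Pr(K=r)(1-e^{-t})^r,$$

which is (4).

*Thinning.* Let $Y\sim P_{a\mu}$ be independent of $Y_t$. By (1), $Y\cup Y_t$ has the law of $Y_{a+t}$. With $z=1-e^{-t}$,

$$\mathbb E\,g_{W\setminus Y}(z)=\Pr(W\subseteq Y\cup Y_t)=g_W(1-e^{-a-t})=g_W(q+(1-q)z).$$

This proves (2) on $[0,1)$. Both sides are analytic in the unit disc and continuous on its closure, so (2) holds for $|z|\le1$. □

### Lemma 3.1 (Linearization)

*Proof.* Write $P=P_\lambda$ and $P'=P_{\lambda'}$. Let $G,G'$ be the restrictions of $\lambda,\lambda'$ to sets containing 1, so $f=G'-G$. By (1) and Assumption 3, both have norm at most $\log20<3$, and at most $\log2$ if $q\le1/2$.

We have $P=\exp(\lambda-G-\|\lambda\|_1)*e^G$. The first factor is supported on sets avoiding 1, while $e^G-1$ is supported on sets containing 1. Hence $P=P_0*e^G$ and $P_1=P_0*(e^G-1)$, and likewise for $P'$. It follows that

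$$P*(e^f-1)=P_0*(e^{G'}-e^G)=(P_1'-P_1)-(P_0'-P_0)*(e^{G'}-1).$$

Now $\|e^{G'}-1\|_1=e^{\|G'\|_1}-1$ is at most 19, and at most 1 if $q\le1/2$. By (3), $\|P*(e^f-1)\|_{\mathcal T}$ is at most $19\,D_{\mathcal T}(P,P')$, respectively $D_{\mathcal T}(P,P')$.

For $|x|<2\pi$ we have the Bernoulli series

$$\psi(x)=\frac x{e^x-1}=1-\frac x2+\sum_{k\ge1}(-1)^{k+1}\,2\zeta(2k)\Big(\frac x{2\pi}\Big)^{2k}.$$

As $\|f\|_1\le6<2\pi$, the series $\psi(f)$ converges absolutely and $f=\psi(f)*(e^f-1)$. With $y=(\|f\|_1/2\pi)^2$ and $\zeta(2k)\le2$,

$$\|\psi(f)\|_1\le1+\frac{\|f\|_1}2+\frac{4y}{1-y}.$$

This is at most 46 when $\|f\|_1\le6$, and at most 2 when $\|f\|_1\le2\log2$. Applying (3) again gives the claim, since $19\cdot46=874$. □

### Theorem 3.2 (Stability)

We use the following form of an argument of Polyanskiy et al. (2017).

**Lemma A.1 (Extrapolation)** Let $F$ be analytic in the unit disc, continuous on its closure, and bounded by $M$. Suppose $|F|\le\beta$ on the closed disc with center $c>0$ and radius $r>0$, where $c+r\le1$. Then $|F(0)|\le M^{1-\theta}\beta^\theta$ with $\theta=\min\{1,r/c\}$.

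*Proof.* If $r\ge c$, the small disc contains 0. Otherwise let $H(w)=F\big((c+r)\frac{w-1}{w+1}\big)$, which is bounded by $M$ for $\operatorname{Re}w\ge0$. The line $\operatorname{Re}w=c/r$ is mapped into the boundary of the small disc, so $|H|\le\beta$ there. Hadamard's three-lines theorem on the strip $0\le\operatorname{Re}w\le c/r$ gives $|F(0)|=|H(1)|\le M^{1-r/c}\beta^{r/c}$. □

*Proof of Theorem 3.2.* Increase the singleton rates of $\lambda$ until every $q_i$ equals $q$, and call the result $\bar\lambda$. Take $g_W$ from Theorem 3.1 and $f$ from Lemma 3.1. Put

$$\nu=f*P_{\bar\lambda},\qquad F(z)=\sum_Sf(S)\,g_{A\setminus S}(z).$$

Since $P_{\bar\lambda}=P_\lambda*P_{\bar\lambda-\lambda}$, Lemma 3.1 and (3) give, for every closed $\mathcal T$,

$$\|\nu\|_1\le6,\qquad\|\nu\|_{\mathcal T}\le c_0\,D_{\mathcal T}(P_\lambda,P_{\lambda'}).\tag{5}$$

On the unit disc $|F|\le6$. As $g_W(0)$ is one for $W=\emptyset$ and zero otherwise, $F(0)=\lambda'(A)-\lambda(A)$. By (2),

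$$F(q+(1-q)z)=\sum_T\nu(T)\,g_{A\setminus T}(z),\qquad|z|\le1.\tag{6}$$

Hence $|F|\le\|\nu\|_1$ on the disc with center $q$ and radius $1-q$. Taking all functions for $\mathcal T$ in (5) gives $\|\nu\|_1\le c_0\|P_\lambda-P_{\lambda'}\|_1$. Lemma A.1 yields

$$|F(0)|\le6^{1-\alpha}c_0^\alpha\,\|P_\lambda-P_{\lambda'}\|_1^\alpha.$$

Either $\alpha=1$ or $c_0\ge6$, so the constant is at most $c_0$. □

### Theorem 3.3 (Lower Bound)

*Proof.* Suppose $P,P'$ have strengths $0$ and $\varepsilon$. The test forces their $n$-fold products to be at total variation distance at least $1/2$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, we get $n\ge1/(2\chi^2(P'\|P))$. It remains to construct close pairs.

*Part 1.* Split $A$ into two nonempty sets. Let $\lambda$ give each the rate $a$. Let $\lambda'$ give each the rate $a-\varepsilon$, and give $A$ the rate $\varepsilon$. Both laws live on four patterns, each of probability at least $q^2$ under $P$. They can be coupled to differ with probability at most $3\varepsilon$, so $\chi^2\le36\varepsilon^2/q^2$.

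*Part 2.* Define $\tau$ by $\varepsilon=e^{-\tau}/(2\tau^2)$. For small $\varepsilon$, $\tau$ is large and at most $\log(1/\varepsilon)$. Constants in $O(\cdot)$ depend only on $q$. Put

$$\kappa=1-1/\tau,\qquad q'=1-e^{-(a-2/\tau)}\ge1/2,\qquad d=\lceil\rho\tau^2\rceil.$$

*A polynomial.* The function

$$\Phi(z)=\exp\Big(-\tau\,\frac{1+\kappa z}{1-\kappa z}\Big)$$

is bounded by one for $|z|<1/\kappa$. Its $w$-th Taylor coefficient is real and, by Cauchy's estimate, at most $\kappa^w$ in modulus. Let $\Phi_d$ be its truncation to degrees below $d$. On the unit disc, $|\Phi-\Phi_d|\le\tau\kappa^d\le\tau e^{-\rho\tau}$. Define

$$F(z)=\frac{(1-z)\Phi_d(z)}{2\tau^2}=\sum_{w=0}^df_wz^w.$$

Then $f_0=\varepsilon$, $\sum_wf_w=0$ and $\sum_w|f_w|\le1/\tau$.

For $|z|\le1$, the point $u=\kappa(q'+(1-q')z)$ lies in the disc with diameter $[x_0,1]$, where $x_0=\kappa(2q'-1)$. Therefore

$$\operatorname{Re}\frac{1+u}{1-u}\ge\frac{1+x_0}{1-x_0}=\rho-O(1/\tau).$$

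Together with the truncation bound, this gives $|F(q'+(1-q')z)|=O(e^{-\rho\tau}/\tau)$ on the unit disc. This polynomial has degree at most $d$. By Parseval and Cauchy–Schwarz, its coefficients $c_r$ satisfy

$$\sum_r|c_r|=O(e^{-\rho\tau}).\tag{7}$$

*Two systems.* Choose $B\subseteq A\setminus\{1\}$ of size $b=\lceil2d/(1-q)\rceil=O(\tau^2)$, which the condition on $s$ permits. Let $O_w$ be the family of sets $A\setminus W$ with $W\subseteq B$ and $|W|=w$. Let $u_w$ be the uniform law on $O_w$. Put $f=\sum_wf_wu_w$, with negative part $f^-$, and define

$$\lambda_1=(a-2/\tau)\sum_{j\in B}\delta_{\{j\}},\qquad\lambda_2=f^-+\frac1{\tau b}\sum_{w=1}^bu_w.$$

Take $\lambda=\lambda_1+\lambda_2$ and $\lambda'=\lambda+f$. Both are nonnegative. In both, each variable has total rate at most $a$, and variable 1 at most $2/\tau$. So both lie in $\mathcal M(s,q)$, with $\lambda(A)=0$ and $\lambda'(A)=\varepsilon$.

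*Their distance.* We have $u_w*P_{\lambda_1}=\sum_r\Pr(\mathrm{Bin}(w,1-q')=r)\,u_r$, and hence $f*P_{\lambda_1}=\sum_rc_ru_r$. As $f$ sums to zero, (1) gives $P'=P*e^f$. Thus

$$P'-P=(f*P_{\lambda_1})*P_{\lambda_2}*\sum_{k\ge0}\frac{f^{*k}}{(k+1)!}.$$

By (7), $\|P'-P\|_1=O(e^{-\rho\tau})$. Moreover, $P'-P$ is supported on $O_0\cup\dots\cup O_d$.

Since $\|\lambda_2\|_1\le1$, we have $P_{\lambda_2}\ge\lambda_2/e$ pointwise, so

$$P(O_r)\ge\frac1{e\tau b}\sum_{w=1}^b\Pr(\mathrm{Bin}(w,1-q')=r).$$

For $r=0$ the sum is at least $q'\ge1/2$. For $1\le r\le d$ it is at least $\Pr(\mathrm{Bin}(b,1-q')\ge r)$, because a running count of successes that reaches $r$ must visit $r$. This probability is at least $1/2$ by Chebyshev's inequality, as the mean is at least $2d$ and $d$ is large.

Both laws are invariant under permutations of $B$, so they are constant on each $O_r$. Therefore

$$\chi^2(P'\|P)=\sum_{r\le d}\frac{(P'(O_r)-P(O_r))^2}{P(O_r)}=O(\tau^3e^{-2\rho\tau})=O(\tau^{4\rho+3}\varepsilon^{2\rho}).\qquad\square$$

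### Theorem 4.1 (Estimation Error)

*Proof.* Both $J$ and $\hat J$ lie in $[0,3]$, so we may assume $s\le n$. Write $\mathcal T=\mathcal T_n$.

*The fit is good on $\mathcal T$.* A light table is specified by naming, for each variable, at most $\ell$ of the $s$ list positions. Hence

$$|\mathcal T|\le2^s\cdot R!\cdot(s+1)^{s\ell R}\cdot2^{R+1},\qquad\log|\mathcal T|=O(s\log^4n).$$

Apply Hoeffding's inequality to the unaltered patterns and the functions $\phi(Y)\mathbf 1[1\in Y]$ and $\phi(Y)\mathbf 1[1\notin Y]$, for all $\phi\in\mathcal T$. The alterations move the empirical law by at most $2\eta$ in $\|\cdot\|_1$. So with probability at least $1-\delta$,

$$D_{\mathcal T}(\hat P,P_\lambda)\le\Delta:=2\sqrt{\frac{2\log(4|\mathcal T|/\delta)}n}+2\eta.$$

By the choice of $\hat\lambda$ and the triangle inequality, $D_{\mathcal T}(P_\lambda,P_{\hat\lambda})\le2\Delta$.

Fix data for which this holds. Define $\bar\lambda,\nu,F$ as in the proof of Theorem 3.2, with $\lambda'=\hat\lambda$. Then $F(0)=\hat J-J$, and $\|\nu\|_{\mathcal T}\le2c_0\Delta$ by (5).

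*Random tables can be taken light.* Let each set $S$ arrive according to an independent Poisson process of rate $\bar\lambda(S)/a$. Let $\Theta(j)$ be the first arriving set that contains $j$. This table has the marginal laws required in Theorem 3.1.

Put $t=4\log n$. The number of arrivals containing $j$ by time $t$ is Poisson with mean $t$. It is zero with probability $e^{-t}$, and exceeds $3t$ with probability at most $e^{-t}(e/3)^{3t}\le e^{-t}$. If neither happens for any $j$, then listing the distinct sets $\Theta(j)$ in order of arrival shows that $\Theta$ is light. Hence $R$ independent tables are all light, except with probability at most $2sRn^{-4}\le1/n$.

*The function $F$ is small on a disc.* By (6), $F(q+(1-q)z)=\sum_rc_rz^r$, where

$$c_r=\sum_T\nu(T)\Pr(K(A\setminus T)=r),\qquad\sum_r|c_r|\le6.$$

For $r\le R$ choose $\sigma(r)\in\{-1,1\}$ with $\sigma(r)c_r=|c_r|$, and set $\sigma(r)=0$ for $r>R$. Running Count with the same scores and tables for every $T$,

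$$\sum_{r\le R}|c_r|=\mathbb E\sum_T\nu(T)\,\sigma\big(K(A\setminus T)\big).$$

The function $T\mapsto\sigma(K(A\setminus T))$ depends only on the first $R$ tables and the ranks of the first $R$ scores. It belongs to $\mathcal T$ whenever those tables are light, and it is always bounded by one. Therefore $\sum_{r\le R}|c_r|\le\|\nu\|_{\mathcal T}+6/n$.

Let $\kappa=1-1/\log n$, so that $\kappa^R\le1/n$. For $|z|\le\kappa$, the terms with $r>R$ contribute at most $6/n$. Hence

$$|F|\le\beta:=2c_0\Delta+12/n$$

on the disc with center $q$ and radius $\kappa(1-q)$.

*Extrapolation.* If $\beta\le6$, Lemma A.1 gives $|F(0)|\le6(\beta/6)^\theta$ with $\theta\ge\kappa\alpha\ge\alpha-1/\log n$. Since $\beta/6\ge1/n$,

$$|\hat J-J|\le6\,(\beta/6)^\alpha\,n^{1/\log n}=6e\,(\beta/6)^\alpha.$$

If $\beta>6$, the same bound is trivial. Substituting $\Delta$ and using $\alpha\le1$ gives the claim with a universal constant. □
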